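# How Far Can Pooling Reverse an AUROC Comparison Between Calibrated Scores?

Claude

*Autonomous unpublished manuscript*

## Abstract

If one risk score has the higher AUROC in every group, how badly can it lose once the groups are pooled? For unrestricted scores the loss can approach 1. We determine the answer for scores that are calibrated within groups. The supremum of the loss, over all numbers of groups, prevalences and mixtures, is exactly
$$\frac1{1+e^2}\approx0.1192 .$$
More generally, we find in closed form the sharp lower bound on the within-group winner's pooled AUROC as a function of its rival's. Calibration also changes the value of low-order checks. The worst gap over mixtures of $m$ groups is within $1/(2m^2)$ of the worst gap over all mixtures, and this order is optimal; for unrestricted scores the optimal order is $1/m$. Finally, we give a certificate of dominance at every mixture that uses only subgroup AUROCs and prevalences. With equal prevalences, a lead of $\delta_*=0.0780\ldots$ in every group suffices, and no smaller lead does.

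## 1 Introduction

A subgroup table and a pooled AUROC can name different winners. The pooled metric compares positives from one group with negatives from another, and the table does not record those comparisons. Movahhedrad, Hasani Balyani and Mousavi Davoudi [8] asked what evidence certifies an ordering over all group mixtures. They showed that subgroup evidence is weak for unrestricted scores: a lead of almost $1/2$ in every group can be reversed, even with equal prevalences. They also showed that aligning the score distributions across groups removes such reversals. Alignment, however, can discard information about which groups are at higher risk.

Neither result addresses the usual requirement on a risk model, that a score of $0.3$ means a $30\%$ risk in every group. This is calibration within groups. It keeps the between-group information and rules out the mismatched scales behind the example in [8]. It does not rule out reversals, as a twelve-row example in Section 5 shows. The question is how much of Simpson's paradox remains.

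We give three answers.

1. **The size of a reversal.** A within-group winner loses at most $1/(1+e^2)$ after pooling. This constant is the largest gap along an explicit frontier, every point of which is sharp (Theorem 2).
2. **The value of small mixtures.** Checks on $m$ groups at a time leave a worst-case error of order exactly $1/m^2$ (Theorem 3).
3. **When no reversal is possible.** One number computed from the subgroup table certifies dominance at every mixture (Theorem 4). For equal prevalences it gives the exact lead required (Theorem 5).

**Scope and related work.** The cross-group decomposition is due to Kallus and Zhou [4]. The universal comparison problem and its $1/m$ hierarchy are from [8], the closest earlier work. McDermott et al. [7] study calibrated subgroups for a different purpose, namely which groups benefit when AUROC or AUPRC is optimized. We know of no earlier sharp bound on reversals between calibrated scores.

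Several tools are established. The AUROC of a calibrated score depends only on the score distribution, a fact underlying model-based concordance [9]. Our change of variables is the classical passage from the Brownian bridge to the Ornstein–Uhlenbeck process [1]. The triangle inequality for the resulting norm is a planar form of the coconvex Brunn–Minkowski inequality [5]. We also use displacement convexity [6], the idea of balanced sampling [3], the ranking regret bound of [2], and the usual duality between energy and capacity. The main new steps are Lemmas S1 and S2, which reduce arbitrary calibrated ROC curves to a one-dimensional extremal problem, and the solution of that problem.

## 2 Calibrated Comparison Under Group-Mixture Shift

We use the notation of [8]. The group variable is $G\in\{1,\dots,K\}$. Group $g$ has a fixed law $P_g$ for $(Y,S_A,S_B)$, with $Y\in\{0,1\}$ and prevalence $\pi_g\in(0,1)$. A probability vector $q$ defines $P_q=\sum_gq_gP_g$, with prevalence $p(q)=\pi^\top q$. Ties receive half credit, and
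$$\Delta(q)=\operatorname{AUC}_A(q)-\operatorname{AUC}_B(q).$$
The gap within group $g$ is $\Delta(e_g)$.

A score $S\in[0,1]$ is *calibrated* if $P_g(Y=1\mid S)=S$ for every $g$. The same identity then holds under every $P_q$. Both scores are calibrated unless we say otherwise. Applying one strictly increasing map to a score in all groups changes no AUROC, so the results also cover, for example, calibrated logits.

For finite signed measures on $\mathbb R$, define
$$\langle\mu,\nu\rangle=\iint e^{-|s-t|}\,d\mu(s)\,d\nu(t),\qquad \|\mu\|^2=\langle\mu,\mu\rangle .$$
A nonnegative measure $\mu$ *fits the box* $(p,n)$ if
$$\int e^t\,d\mu\le p\qquad\text{and}\qquad\int e^{-t}\,d\mu\le n .$$
Associate with a calibrated score $S$ the measure $\mu_S$ given by
$$\int f\,d\mu_S=\mathbb E\Big[\sqrt{S(1-S)}\;f\big(\tfrac12\operatorname{logit}S\big);\ 0<S<1\Big].$$

**Proposition 1 (Energy identity).** *If $S$ is calibrated with prevalence $p$, then $\mu_S$ fits $(p,1-p)$ and*
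$$1-\operatorname{AUC}(S)=\frac{\|\mu_S\|^2}{2p(1-p)} .$$
*Conversely, every nonnegative measure that fits $(p,1-p)$ arises from a calibrated score with prevalence $p$.*

All proofs are in Appendix A.

**The measure form of a comparison.** Fix $q$ and discard groups of zero weight. Put $(p_g,n_g)=q_g(\pi_g,1-\pi_g)$. Let $\alpha_g$ and $\beta_g$ be $q_g$ times the measures of $S_A$ and $S_B$ in group $g$. Write $\alpha,\beta,P,N$ for the sums of $\alpha_g,\beta_g,p_g,n_g$. Then
$$1-\operatorname{AUC}_A(q)=\frac{\|\alpha\|^2}{2PN},\qquad 1-\operatorname{AUC}_B(q)=\frac{\|\beta\|^2}{2PN},\qquad \Delta(e_g)=\frac{\|\beta_g\|^2-\|\alpha_g\|^2}{2p_gn_g}.\tag{1}$$

Two operations preserve (1). *Rescaling* multiplies all measures and boxes by one positive constant. *Translation* shifts all measures by $\tau$ and replaces each box by $(e^\tau p_g,e^{-\tau}n_g)$. Any finite family of positive boxes, with measures $\alpha_g,\beta_g$ fitting them, describes a calibrated comparison after rescaling.

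A point mass $r\delta_t$ corresponds to a *three-level score*, whose values lie among $0$, $1$ and one intermediate risk.

## 3 What Subgroup Checks Establish After Calibration

Without calibration there is no nontrivial bound on a reversal. Take two equally weighted groups with prevalences $\varepsilon$ and $1-\varepsilon$, and let $S_A=Y-2G$ and $S_B=Y$. Both scores are perfect in both groups, but $\Delta(q)=-(1-\varepsilon)^2$.

To state the calibrated bound, define for $L\ge0$
$$Z=1+2Le^L,\qquad D=1+(L-1)e^L+e^{2L},\qquad H=(4L-2)e^{2L}+4e^L-1,$$
$$a(L)=1-\frac{Z^2}{2D^2},\qquad b(L)=1-\frac{H}{2D^2}.$$
Both $a$ and $b$ increase strictly from $1/2$ towards $1$. Define the increasing function $\Psi$ on $[1/2,1]$ by $\Psi(b(L))=a(L)$ and $\Psi(1)=1$.

**Theorem 2 (The sharp reversal frontier).** *Suppose both scores are calibrated and $\Delta(e_g)\ge0$ for every $g$. Then, for every mixture $q$,*
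$$\operatorname{AUC}_A(q)\ge\Psi\big(\operatorname{AUC}_B(q)\big)\qquad\text{and}\qquad \Delta(q)\ge-\frac1{1+e^2}.$$
*Both bounds are sharp. For every $L$, the pair $(a(L),b(L))$ is a limit of pooled AUROC pairs from finitely supported calibrated instances in which $A$ wins strictly in every group. At $L=1$ the difference $b(L)-a(L)$ equals $1/(1+e^2)$.*

The theorem also applies to a single model. Two calibrated scores with the same subgroup AUROCs, prevalences and weights have pooled AUROCs within $1/(1+e^2)$ of each other. A subgroup table therefore determines the pooled AUROC to within $\pm0.06$.

**Construction.** Index the groups by points $t_g\in\mathbb R$, with weights $r_g>0$ summing to one. Write $t^\pm=\max(\pm t,0)$ and set
$$\alpha_g=r_g\delta_0,\qquad \beta_g=r_g\delta_{t_g},\qquad (p_g,n_g)=r_g\big(e^{t_g^+},e^{t_g^-}\big).\tag{2}$$
Both scores have AUROC $1-\frac12e^{-|t_g|}$ in group $g$. The cases that $A$ leaves undecided have risk $1/2$ in every group, so they stay tied after pooling. The cases that $B$ leaves undecided have different risks in different groups, so pooling separates them. The frontier is approached as $\sum_gr_g\delta_{t_g}$ tends to
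$$\rho_L=\frac{\delta_0+e^L\,\mathrm{Leb}_{[-L,L]}}{Z}.\tag{3}$$

The proof shows that no other instance does worse. It replaces $B$ by a three-level score and moves all of $A$'s measure to one point. The second step requires larger boxes, and the key inequality shows that the concentration of $A$ pays for this enlargement.

We next allow checks on several groups at once. Let
$$\gamma=\min_q\Delta(q),\qquad \gamma^{(m)}=\min_{|\operatorname{supp}q|\le m}\Delta(q).$$

**Theorem 3 (An inverse-square hierarchy).** *For calibrated scores and every $m\ge1$,*
$$\gamma^{(m)}-\frac1{2m^2}\le\gamma\le\gamma^{(m)} .$$
*For every $m$ there is a finitely supported calibrated instance with $\gamma^{(m)}\ge0$ and $\gamma\le-1/(16(m+1)^2)$.*

For unrestricted scores, $\gamma^{(m)}-\gamma$ can approach $1/(2m)$ [8]. A guarantee of accuracy $0.01$ for all $K$ then needs mixtures of at least 50 groups. After calibration, eight suffice. The lower bound shows that no fixed $m$ decides dominance exactly.

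## 4 A Certificate from Reported Summaries

### 4.1 Dominance from the Subgroup Table

Suppose only the prevalences and the errors $\ell_{s,g}=1-\operatorname{AUC}_s(e_g)$, $s\in\{A,B\}$, are known, with every $\ell_{B,g}>0$. Define $w_g=\sqrt{\ell_{A,g}/\ell_{B,g}}$ and
$$I_{s,g}=\Big\{t:\ \big|t-\tfrac12\operatorname{logit}\pi_g\big|\le\tfrac12\log\frac1{2\ell_{s,g}}\Big\},$$
with $I_{A,g}=\mathbb R$ if $\ell_{A,g}=0$. For $f$ in the Sobolev space $H^1(\mathbb R)$, put $\mathcal E(f)=\frac12\int(f^2+f'^2)$. Let
$$\Lambda=\inf\{\mathcal E(f):\ f\ge w_g\text{ on }I_{B,g}\text{ for every }g\}.$$
Any feasible $f$ gives an upper bound on $\Lambda$.

**Theorem 4 (A summary certificate).** *For calibrated scores and every mixture $q$,*
$$1-\operatorname{AUC}_A(q)\le\Lambda\,\big(1-\operatorname{AUC}_B(q)\big).\tag{4}$$
*In particular, $\Lambda\le1$ certifies dominance at every mixture. Moreover:*

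1. *If the intervals $I_{A,g}$ share a point, then $\Lambda$ is the best constant in (4) over all calibrated instances whose groups match rows of the table, with repeated rows allowed.*
2. *If $J$ is the smallest interval containing all the $I_{B,g}$, then $\Lambda\le(1+|J|/2)\max_gw_g^2$. Equality holds when the $w_g$ are equal and the $I_{B,g}$ cover $J$.*

### 4.2 The Exact Lead Under Equal Prevalences

Let $\delta_*=0.0780\ldots$ be the unique root in $(0,1/4)$ of
$$2\delta+\frac12\log\frac{1-2\delta}{2\delta}=1.\tag{5}$$

**Theorem 5 (A sharp survival margin).** *Suppose both scores are calibrated and all groups have the same prevalence. If $\Delta(e_g)\ge\delta_*$ for every $g$, then $\Delta(q)\ge0$ for every $q$. For each $0<\delta<\delta_*$ there is such an instance with $\Delta(e_g)=\delta$ for every $g$ and $\Delta(q)<0$ for some $q$.*

For unrestricted scores, no lead below $1/2$ has this property [8].

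### 4.3 Imperfect Calibration

The bound $1/(1+e^2)$ is stable under calibration error in $A$. The rival score $B$ need not be calibrated.

**Proposition 6 (Stability).** *Let $S_A\in[0,1]$ be arbitrary, and put $\eta(q)=\mathbb E_q\big|\mathbb E[Y\mid S_A,G]-S_A\big|$. Let $S_B$ be any real score for which $P_g(Y=1\mid S_B=s)$ is nondecreasing in $s$ in each group. If $\Delta(e_g)\ge0$ for every $g$, then*
$$\Delta(q)\ge-\frac1{1+e^2}-\frac{\eta(q)}{p(q)(1-p(q))}.$$

## 5 Worked Examples

**A twelve-row reversal.** Each entry below gives a score value, followed by the numbers of positives and negatives that receive it.

| | Score $A$ | Score $B$ |
|---|---|---|
| Group 1 | $1$: (2, 0); $\frac12$: (2, 2) | $\frac45$: (4, 1); $0$: (0, 1) |
| Group 2 | $\frac12$: (2, 2); $0$: (0, 2) | $1$: (1, 0); $\frac15$: (1, 4) |

Both scores are calibrated and have AUROC $3/4$ in each group. Their pooled AUROCs are $28/36$ and $31/36$, a difference of $1/12$. This is construction (2) with $t_g=\pm\log2$.

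**The frontier.** Theorem 2 gives the following rounded values.

| $L$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| Pooled AUROC of $B$ | .666 | .825 | .911 | .955 | .990 |
| Sharp lower bound for $A$ | .581 | .706 | .808 | .882 | .963 |

**Reading a subgroup table.** Suppose $B$ has AUROC $0.80$ in every group. With equal prevalences, Theorem 4 certifies any calibrated $A$ whose subgroup AUROCs are at least $0.863$. If the prevalences range from $0.1$ to $0.3$, the threshold is $0.889$. Up to rounding, neither threshold can be lowered without restricting the number of groups.

## 6 Discussion and Conclusion

Part of Simpson's paradox for AUROC comes from scores that mean different things in different groups. Part comes from the metric, which gives equal credit to ROC curves that behave differently under pooling. Calibration removes the first cause, and Theorem 2 measures the second exactly. A loss near $0.12$ exceeds many reported differences between models, so a narrow win in every subgroup does not settle the pooled comparison. A sufficiently large win does, and Theorems 4 and 5 say how large.

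**Limitations.** The results concern population laws, so use with estimated AUROCs requires confidence bounds. The sharp constants are suprema over all $K$ and can be smaller for a fixed number of groups. Theorem 3 determines the order of the hierarchy but not its leading constant. We prove optimality of $\Lambda$ only under the overlap condition in Theorem 4, and we do not determine the analogue of $\delta_*$ for unrestricted prevalences.

## Appendix A: Complete Proofs

Write $U^\mu(t)=\int e^{-|t-s|}\,d\mu(s)$. As distributions, $U^\mu-(U^\mu)''=2\mu$. Hence
$$\int f\,d\mu=\frac12\int\big(fU^\mu+f'(U^\mu)'\big)\qquad\text{for }f\in H^1(\mathbb R).$$
It follows that $\langle\cdot,\cdot\rangle$ is an inner product and that
$$\mathcal E(U^\mu)=\|\mu\|^2,\qquad \Big|\int f\,d\mu\Big|\le\|\mu\|\sqrt{\mathcal E(f)}.\tag{S1}$$
If $\mu$ fits $(p,n)$ and $\nu$ fits $(\tilde p,\tilde n)$, then $e^{-|s-t|}\le e^se^{-t}$ gives
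$$\langle\mu,\nu\rangle\le p\tilde n,\qquad \|\mu\|^2\le pn.\tag{S2}$$

To *discretize* a nonnegative measure on a compact interval means to approximate it weakly by finitely supported nonnegative measures of the same mass on that interval. The kernel is continuous, so these approximations also converge in $\|\cdot\|$.

### A.1 The Energy Identity

*Proof of Proposition 1.* Let $S'$ be an independent copy of $S$. Calibration gives
$$p(1-p)(1-\operatorname{AUC})=\mathbb E\big[S(1-S')\big(\mathbf 1\{S<S'\}+\tfrac12\mathbf 1\{S=S'\}\big)\big].$$
Adding the same formula with $S$ and $S'$ exchanged yields
$$2p(1-p)(1-\operatorname{AUC})=\mathbb E[\min(S,S')-SS'].$$
For $t=\frac12\operatorname{logit}s$ we have $\sqrt{s(1-s)}\,e^t=s$ and $\sqrt{s(1-s)}\,e^{-t}=1-s$. These identities give the two moment bounds. They also give
$$\min(s,s')-ss'=\sqrt{s(1-s)}\sqrt{s'(1-s')}\;e^{-|t-t'|}.\tag{S3}$$
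The left side vanishes if $s$ or $s'$ is $0$ or $1$, so the identity follows.

For the converse, place mass $(e^t+e^{-t})\,d\mu(t)$ at $s=1/(1+e^{-2t})$. Place mass $p-\int e^t\,d\mu$ at $1$ and mass $1-p-\int e^{-t}\,d\mu$ at $0$. Given $S$, draw $Y$ with success probability $S$. This score is calibrated, has prevalence $p$, and has measure $\mu$. Two such scores can be placed on one space by making them conditionally independent given $Y$. ∎

### A.2 The Reversal Frontier

**Lemma S1 (Three-level scores gain most from pooling).** *Let $\beta_g$ fit $(p_g,n_g)$, and let $r_g=\|\beta_g\|$. There are points $t_g$ such that each $r_g\delta_{t_g}$ fits $(p_g,n_g)$ and*
$$\Big\|\sum_gr_g\delta_{t_g}\Big\|\le\Big\|\sum_g\beta_g\Big\|.$$

*Proof.* Zero measures need no change. Consider one measure $\mu$ of norm $r>0$ that fits $(p,n)$. The measure $r\delta_t$ fits this box exactly when
$$t\in I=[\log(r/n),\log(p/r)].$$
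The interval is nonempty by (S2). Cauchy–Schwarz and the moment bounds give
$$U^\mu(t)\le\min\{r,\ pe^{-t},\ ne^t\}=r\,e^{-\operatorname{dist}(t,I)}.$$
Integrating against $\mu$ shows that $\int e^{-\operatorname{dist}(t,I)}\,d\mu\ge r$.

Let $\nu$ be any finite nonnegative measure, and let $t_*$ minimize $U^\nu$ on $I$. Since $U^\nu(t)\ge e^{-|t-s|}U^\nu(s)$ for all $s,t$, we have $U^\nu(t)\ge e^{-\operatorname{dist}(t,I)}U^\nu(t_*)$. Therefore
$$\langle\mu,\nu\rangle\ge rU^\nu(t_*)=\langle r\delta_{t_*},\nu\rangle .$$
As $\|\mu\|=\|r\delta_{t_*}\|$, this gives $\|r\delta_{t_*}+\nu\|\le\|\mu+\nu\|$. Apply this to each group in turn, with $\nu$ the sum of the other current measures. ∎

**Lemma S2 (Centering).** *Let $\alpha_g$ fit $(p_g,n_g)$, where $p_g,n_g>0$. Suppose $\|\alpha_g\|\le r_g\le\sqrt{p_gn_g}$ and $\sum_gr_g=1$. After a suitable translation, the enlarged totals*
$$P'=\sum_g\max(p_g,r_g),\qquad N'=\sum_g\max(n_g,r_g)$$
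*satisfy*
$$\|\alpha\|^2\le\frac{PN}{P'N'} .$$

*Proof.* **Step 1: choice of center.** The function
$$t\mapsto\Big(\sum_g\max(p_g,r_ge^t)\Big)\Big(\sum_g\max(n_g,r_ge^{-t})\Big)$$
is continuous and tends to infinity as $|t|\to\infty$. Translate so that it is minimized at $0$. Note that $P',N'\ge1$.

Write $r\{\cdot\}$ for the sum of $r_g$ over the groups satisfying a condition. The one-sided derivatives at $0$ give
$$\frac{r\{p_g<r_g\}}{P'}\le\frac{r\{n_g\le r_g\}}{N'},\qquad \frac{r\{n_g<r_g\}}{N'}\le\frac{r\{p_g\le r_g\}}{P'}.\tag{S4}$$
Let $\kappa$ be the larger of the two left sides. If $\kappa=0$, then $P'=P$ and $N'=N$, and the claim is the triangle inequality. Assume $\kappa>0$.

**Step 2: three classes.** Put the groups with $p_g<r_g$ in class 1 and those with $n_g<r_g$ in class 3. These sets are disjoint because $p_gn_g\ge r_g^2$. We arrange that their $r$-weights are
$$\theta_1=\kappa P',\qquad\theta_3=\kappa N'.$$
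One of these equalities already holds. If class 3 is too light, (S4) lets us fill it with proportional parts of groups having $n_g=r_g$. Such groups have $p_g\ge r_g$, so they are not in class 1. The other case is symmetric. Splitting a group proportionally changes no quantity in the lemma.

What remains is class 2, of weight $\theta_2=1-\theta_1-\theta_3$. Let $\bar\alpha_i,\bar p_i,\bar n_i$ be the class totals. Then $\|\bar\alpha_i\|\le\theta_i$, and $\bar p_i\bar n_i\ge\theta_i^2$ by Cauchy–Schwarz. Also
$$P'=\theta_1+\bar p_2+\bar p_3,\qquad N'=\bar n_1+\bar n_2+\theta_3.\tag{S5}$$

Write $\bar p_1=\theta_1x$ and $\bar n_3=\theta_3y$, with $x,y\in(0,1]$. Set
$$d=1-\|\alpha\|^2,\qquad z=1-\frac{PN}{P'N'},\qquad w=\frac1{P'}+\frac1{N'}.$$
We must prove $d\ge z$. By (S5), $P/P'=1-\kappa(1-x)$ and $N/N'=1-\kappa(1-y)$. Hence
$$0\le z\le z_0:=\kappa(2-x-y)\le2\kappa .$$

**Step 3: a variance bound.** Let $v_i=\bar\alpha_i/\theta_i$, with $v_2=0$ if $\theta_2=0$. Then
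$$d=\sum_i\theta_i\big(1-\|v_i\|^2\big)+\sum_i\theta_i\|v_i-\alpha\|^2,$$
and every term is nonnegative. Put $h=\theta_1\theta_3/(\theta_1+\theta_3)=\kappa/w$. We have $\theta_1,\theta_3\ge h$ and
$$\theta_1\|v_1-\alpha\|^2+\theta_3\|v_3-\alpha\|^2\ge h\|v_1-v_3\|^2 .$$
Thus $d\ge2h(1-\langle v_1,v_3\rangle)\ge2h(1-xy)$, using (S2). Since $xy\le(x+y)^2/4$,
$$dw\ \ge\ z_0\Big(2-\frac{z_0}{2\kappa}\Big)\ \ge\ z\Big(2-\frac z{2\kappa}\Big).\tag{S6}$$
The last step holds because $u(2-u/(2\kappa))$ increases on $[0,2\kappa]$.

**Step 4: a moment bound.** By (S2),
$$\|\alpha\|^2\le\theta_1^2+\theta_2^2+\theta_3^2+2\big(\bar p_1\bar n_2+\bar p_1\bar n_3+\bar p_2\bar n_3\big).$$
The expression in parentheses equals
$$PN-(\bar p_2+\bar p_3)(\bar n_1+\bar n_2)-\bar p_1\bar n_1-\bar p_3\bar n_3 .$$
By (S5), it is at most $P'N'\big(1-z-(1-\kappa)^2\big)-\theta_1^2-\theta_3^2$. Moreover,
$$\theta_2^2-\theta_1^2-\theta_3^2=1-2\theta_1-2\theta_3+2\theta_1\theta_3=1+2P'N'(\kappa^2-\kappa w).$$
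Combining these relations gives
$$d\ge2P'N'\big(z-\kappa(2-w)\big).\tag{S7}$$

If $w\le2-z/(2\kappa)$, then (S6) gives $d\ge z$. Otherwise $\kappa(2-w)<z/2$, and (S7) gives $d\ge P'N'z\ge z$. ∎

**Lemma S3 (The extremal measure).** *Let $M(L)=D/Z$. The probability measure $\rho_L$ in (3) satisfies*
$$\int e^{t^+}d\rho_L=\int e^{t^-}d\rho_L=M(L),\qquad\|\rho_L\|^2=H/Z^2 .$$
*If a compactly supported probability measure $\mu$ satisfies $\int e^{t^+}d\mu\cdot\int e^{t^-}d\mu\le M(L)^2$, then $\|\mu\|\ge\|\rho_L\|$.*

*Proof.* Direct integration gives the moments of $\rho_L$, together with
$$Z\,U^{\rho_L}(t)=\begin{cases}2e^L-e^{|t|},&|t|\le L,\\ e^{2L-|t|},&|t|\ge L.\end{cases}$$
By the arithmetic–geometric mean inequality, $ZU^{\rho_L}(t)\ge2e^L-e^{|t|}$ for all $t$. Since $e^{|t|}=e^{t^+}+e^{t^-}-1$,
$$\|\rho_L\|^2=\frac{2e^L+1-2M(L)}{Z}=\frac H{Z^2}.$$

Let $Q$ be the quantile function of $\mu$. Then
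$$\|\mu\|^2=2\iint_{0<u<v<1}e^{Q(u)-Q(v)}\,du\,dv,$$
which is convex in $Q$. The nondecreasing function $-Q(1-u)$ represents the reflection of $\mu$, which has the same norm. The average $\frac12(Q(u)-Q(1-u))$ therefore represents a symmetric law $\tilde\mu$ with $\|\tilde\mu\|\le\|\mu\|$.

Convexity of $t^+$ and Cauchy–Schwarz give
$$\int e^{t^+}d\tilde\mu\le\Big(\int e^{t^+}d\mu\int e^{t^-}d\mu\Big)^{1/2}\le M(L).$$
By symmetry, $\int e^{|t|}d\tilde\mu\le2M(L)-1$. Hence
$$\langle\tilde\mu,\rho_L\rangle\ge\frac{2e^L+1-2M(L)}{Z}=\|\rho_L\|^2 .$$
Cauchy–Schwarz now gives $\|\tilde\mu\|\ge\|\rho_L\|$. ∎

*Proof of Theorem 2.* **The curve.** In this paragraph, primes denote derivatives in $L$. Let $W=2(L-1)e^{2L}+4e^L-L-2$. Then $W(0)=0$ and $W'=H>0$, so $W>0$ for $L>0$. We have
$$Z'=2(1+L)e^L,\qquad D'=(L+2e^L)e^L,\qquad H'=4e^LZ,$$
and consequently
$$M'=\frac{e^LW}{Z^2},\qquad\Big(\frac H{Z^2}\Big)'=-\frac{4M'}{Z}.$$
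Thus $M$ increases strictly from $1$ to infinity, while $H/Z^2$ decreases from $1$. Since $1-a=1/(2M^2)$ and $1-b=(H/Z^2)/(2M^2)$, both $a$ and $b$ increase strictly from $1/2$ towards $1$.

The identity $2D-Z^2+H=2(1-L)e^LZ$ gives
$$(b-a)'=\frac{2(1-L)e^LM'}{ZM^3}.$$
So $b-a$ is largest at $L=1$. There $D=1+e^2$ and $Z^2-H=2(1+e^2)$, and the maximum is $1/(1+e^2)$.

**The bound.** Use the measure form (1), and put $r_g=\|\beta_g\|$. By hypothesis and (S2), $\|\alpha_g\|\le r_g\le\sqrt{p_gn_g}$. If all $r_g$ vanish, both AUROCs equal $1$. Otherwise rescale so that $\sum_gr_g=1$, and translate as in Lemma S2. Choose $L$ with $M(L)^2=P'N'$. Then
$$1-\operatorname{AUC}_A(q)=\frac{\|\alpha\|^2}{2PN}\le\frac1{2M(L)^2}=1-a(L).$$

Lemma S1 supplies a probability measure $\mu=\sum_gr_g\delta_{t_g}$ with $\|\mu\|\le\|\beta\|$, where $r_ge^{t_g}\le p_g$ and $r_ge^{-t_g}\le n_g$. It follows that $\int e^{t^+}d\mu\le P'$ and $\int e^{t^-}d\mu\le N'$. By Lemma S3 and $PN\le P'N'$,
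$$1-\operatorname{AUC}_B(q)\ge\frac{H/Z^2}{2M(L)^2}=1-b(L).$$
Also $\operatorname{AUC}_B(q)\ge1/2$ by (S2). Therefore
$$\operatorname{AUC}_A(q)\ge a(L)=\Psi(b(L))\ge\Psi(\operatorname{AUC}_B(q)),$$
and $\Delta(q)\ge a(L)-b(L)\ge-1/(1+e^2)$.

**Sharpness.** Discretize $\rho_L$ and use construction (2). Every group has gap zero and $\|\alpha\|=1$. Along the discretization, $\|\beta\|^2\to H/Z^2$ and $P,N\to M(L)$. The pooled AUROCs thus converge to $(a(L),b(L))$. Multiplying every $\alpha_g$ by a factor below $1$ that tends to $1$ makes all within-group wins strict and keeps the same limit. ∎

### A.3 The Inverse-Square Hierarchy

*Proof of Theorem 3.* **The bound.** The inequality $\gamma\le\gamma^{(m)}$ is immediate. For the other, fix $q$ and discard groups of zero weight, which can only increase $\gamma^{(m)}$. Translation and rescaling preserve the AUROCs of every nonnegative combination of the groups, and hence preserve $\gamma^{(m)}$. By Proposition 1 we may therefore assume $p(q)=1/2$.

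For a mixture $x$, let $\alpha(x)$ and $\beta(x)$ be the measures of the two scores under $P_x$. Let $F_x$ be the distribution function of $S_B$ under $P_x$. All three are linear in $x$.

With $V$ an independent uniform variable, define
$$R=F_q(S_B-)+V\big(F_q(S_B)-F_q(S_B-)\big).$$
Under $P_q$, the variable $R$ is uniform, and $\{S_B\le s\}=\{R\le F_q(s)\}$ almost surely. The equality of events also holds under each $P_x$, because $P_x\ll P_q$.

Consider the polytope
$$\Big\{x\ge0:\ \sum_gx_g\,P_g\big(\tfrac{j-1}m<R\le\tfrac jm\big)=\tfrac1m\ \text{ for }j=1,\dots,m\Big\}.$$
It lies in the simplex and contains $q$. It has $m$ equality constraints, so each vertex has at most $m$ nonzero coordinates. Choose a random vertex $X$ with $\mathbb EX=q$.

If $F_q(s)\in[\frac{j-1}m,\frac jm]$, then $F_X(s)$ lies in the same interval. Hence $\operatorname{Var}F_X(s)\le1/(4m^2)$ for every $s$. By (S3) and calibration,
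$$\|\beta(x)-\beta(q)\|^2=\int_0^1(F_x-F_q)^2\,ds-\big(p(x)-p(q)\big)^2 .$$
Writing $v=\operatorname{Var}p(X)$, we obtain
$$\mathbb E\|\beta(X)\|^2\le\|\beta(q)\|^2+\frac1{4m^2}-v .$$
By convexity, $\mathbb E\|\alpha(X)\|^2\ge\|\alpha(q)\|^2$.

Every vertex satisfies $2\gamma^{(m)}p(X)(1-p(X))\le\|\beta(X)\|^2-\|\alpha(X)\|^2$. Taking expectations gives
$$2\gamma^{(m)}\Big(\frac14-v\Big)\le\frac{\Delta(q)}2+\frac1{4m^2}-v .$$
Calibrated AUROCs lie in $[1/2,1]$, so $\gamma^{(m)}\le1/2$. It follows that $\Delta(q)\ge\gamma^{(m)}-1/(2m^2)$.

**Sharp order.** Let $\rho$ be the uniform law on $[-1,1]$, and let $\nu$ be supported on at most $m$ points. These points cut $[-1,1]$ into at most $m+1$ intervals, of lengths $\lambda_j\le2$. On each such interval $[u,v]$ put $f(t)=(t-u)(v-t)$, and put $f=0$ outside $[-1,1]$.

Set $C=\sum_j\lambda_j^3\ge8/(m+1)^2$. Then
$$\int f\,d(\rho-\nu)=\frac C{12},\qquad \mathcal E(f)=\frac12\sum_j\Big(\frac{\lambda_j^5}{30}+\frac{\lambda_j^3}3\Big)\le\frac{7C}{30}.$$
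By (S1),
$$\|\rho-\nu\|^2\ge\frac5{21(m+1)^2}.\tag{S8}$$

Discretize $\rho$ as $\beta=\sum_gr_g\delta_{t_g}$. Let $d$ be the distance from $\beta$ to the cone of nonnegative measures supported on at most $m$ points, and put $h=\sqrt{\|\beta\|^2-d^2}$. Projecting $\beta$ onto rays of this cone gives
$$\langle\beta,\nu\rangle\le h\|\nu\|\qquad\text{for every $\nu$ in the cone}.$$
In particular, $0<U^\beta(t_g)\le h$.

Take $\beta_g$ and the boxes as in (2), but set $\alpha_g=r_g\big(U^\beta(t_g)/h\big)\delta_0$. These measures fit their boxes. If $x\ge0$ has at most $m$ nonzero coordinates, then
$$\Big\|\sum_gx_g\alpha_g\Big\|=\frac1h\Big\langle\beta,\sum_gx_g\beta_g\Big\rangle\le\Big\|\sum_gx_g\beta_g\Big\| .$$
Thus $\gamma^{(m)}\ge0$.

For the full mixture, $\|\alpha\|=\|\beta\|^2/h$, so
$$\|\alpha\|^2-\|\beta\|^2=\frac{\|\beta\|^2d^2}{h^2}\ge d^2 .$$
As the discretization is refined, $P,N\to e/2$ and $\|\beta-\rho\|\to0$. By (S8), the lower limit of the reversal is at least $10/(21e^2(m+1)^2)$. This exceeds $1/(16(m+1)^2)$, so a finite discretization suffices. ∎

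### A.4 The Summary Certificate and the Survival Margin

*Proof of Theorem 4.* In the measure form, put $r_g=\|\beta_g\|=\sqrt{2\ell_{B,g}p_gn_g}$. Then $\|\alpha_g\|=w_gr_g$, and $r_g\delta_t$ fits its box exactly when $t\in I_{B,g}$. Take the points $t_g$ from Lemma S1. For every feasible $f$, (S1) gives
$$\|\alpha\|\le\sum_gw_gr_g\le\sum_gr_gf(t_g)\le\sqrt{\mathcal E(f)}\,\Big\|\sum_gr_g\delta_{t_g}\Big\|\le\sqrt{\mathcal E(f)}\,\|\beta\| .$$
This proves (4).

For part 1, assume some $w_g>0$, since otherwise $\Lambda=0$. Over nonnegative measures $\sigma_g$ on $I_{B,g}$, with $\sigma=\sum_g\sigma_g$, minimize
$$\|\sigma\|^2-2\sum_gw_g\,\sigma_g(\mathbb R).$$
A minimizer exists by weak compactness, because $\|\sigma\|^2\ge e^{-|J|}\sigma(\mathbb R)^2$. Adding a small point mass to $\sigma_g$ shows that $U^\sigma\ge w_g$ on $I_{B,g}$. Hence $\sigma\ne0$ and $\Lambda\le\|\sigma\|^2$. Varying the overall scale shows that $\sum_gw_g\sigma_g(\mathbb R)=\|\sigma\|^2$.

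Let $t_0$ be common to the $I_{A,g}$. Discretize each $\sigma_g$, and make each atom $r\delta_t$ a separate group. Give it the box $(p,n)$ proportional to $(\pi_g,1-\pi_g)$ with $2\ell_{B,g}pn=r^2$. Use $r\delta_t$ for $B$ and $w_gr\delta_{t_0}$ for $A$. Both measures fit, and the group matches row $g$. The ratio of pooled errors tends to
$$\frac{\big(\sum_gw_g\sigma_g(\mathbb R)\big)^2}{\|\sigma\|^2}=\|\sigma\|^2\ge\Lambda .$$

For part 2, let $w=\max_gw_g$. The function $f(t)=we^{-\operatorname{dist}(t,J)}$ is feasible and has $\mathcal E(f)=w^2(1+|J|/2)$. It equals $U^\sigma$ for
$$\sigma=\tfrac w2\big(\mathrm{Leb}_J+\delta_{\min J}+\delta_{\max J}\big).$$
Under the stated equality conditions, every feasible $\tilde f$ satisfies $\int\tilde f\,d\sigma\ge\int f\,d\sigma=\|\sigma\|^2$. Then $\mathcal E(\tilde f)\ge\|\sigma\|^2=\mathcal E(f)$ by (S1). ∎

*Proof of Theorem 5.* Translate so that the common prevalence is $1/2$. For $0<\delta<1/4$, put $y(t)=2\delta e^{2|t|}$, and define $T>0$ by $y(T)=1/2$. Let
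$$f(t)=\begin{cases}\sqrt{1-y(t)},&|t|\le T,\\[2pt] 1/\big(2\sqrt{y(t)}\big),&|t|\ge T.\end{cases}$$
Then $f^2\ge1-y$ everywhere, and
$$\mathcal E(f)=\frac12+\int_{2\delta}^{1/2}\Big(1-y+\frac{y^2}{1-y}\Big)\frac{dy}{2y}=2\delta+\frac12\log\frac{1-2\delta}{2\delta}.$$
This decreases strictly from infinity to $1/2$ on $(0,1/4)$, so (5) has a unique root.

Suppose every within-group gap is at least $\delta$. For $t\in I_{B,g}$ we have $2\ell_{B,g}\le e^{-2|t|}$, and hence
$$w_g^2\le1-\frac{\delta}{\ell_{B,g}}\le1-y(t)\le f(t)^2 .$$
Thus $f$ is feasible. Taking $\delta=\delta_*$ gives $\Lambda\le1$, and Theorem 4 proves dominance.

Now let $\delta<\delta_*$, so that $\mathcal E(f)>1$. The function $f$ is positive and concave on $[-T,T]$, is continuously differentiable at $\pm T$, and satisfies $f''=f$ outside $[-T,T]$. So $\sigma=(f-f'')/2$ is a nonnegative measure on $[-T,T]$, and $f=U^\sigma$.

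Discretize $\sigma$ as $\sum_gr_g\delta_{t_g}$ and set
$$\beta_g=r_g\delta_{t_g},\qquad\alpha_g=r_gf(t_g)\,\delta_0,\qquad p_g=n_g=r_ge^{|t_g|}.$$
Both measures fit. By (1), each group has gap $(1-f(t_g)^2)/(2e^{2|t_g|})=\delta$. In the limit,
$$\|\alpha\|\to\int f\,d\sigma=\mathcal E(f),\qquad\|\beta\|\to\sqrt{\mathcal E(f)} .$$
Hence $\|\alpha\|>\|\beta\|$ for a fine enough discretization, which is a reversal. ∎

### A.5 Imperfect Calibration

*Proof of Proposition 6.* For any score $S$, the score $\tilde S=\mathbb E[Y\mid S,G]$ is calibrated and does not depend on $q$. Let primes denote an independent copy. Under any mixture with prevalence $p$, symmetrization gives the regret identity used in [2]:
$$\operatorname{AUC}(\tilde S)-\operatorname{AUC}(S)=\frac{\mathbb E\big[\,|\tilde S-\tilde S'|-(\tilde S-\tilde S')\operatorname{sgn}(S-S')\,\big]}{4p(1-p)}\ge0 .$$
The integrand vanishes unless $(\tilde S-\tilde S')(S-S')\le0$. In that case it is at most $2|\tilde S-S|+2|\tilde S'-S'|$. The regret of $S_A$ at $q$ is therefore at most $\eta(q)/\big(p(q)(1-p(q))\big)$.

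Within each group, $\tilde S_B$ is a nondecreasing function of $S_B$, so the regret of $S_B$ there is zero. Hence $\tilde S_A$ is at least as good as $\tilde S_B$ in every group. Apply Theorem 2 to these two calibrated scores, and use $\operatorname{AUC}(\tilde S_B)\ge\operatorname{AUC}(S_B)$ at $q$. ∎
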